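# A cryptographic threshold for the noise robustness of OT and HG learners

Claude

*Autonomous unpublished manuscript*

## Abstract

How many errors must one corrupted datum cost a learner of a constraint-based grammar? With $n$ constraints, error-driven ranking in Optimality Theory (OT) is known to pay $O(n^2)$, while the Perceptron for Harmonic Grammar (HG) can pay far more (Magri 2015, 2016). This article studies all polynomial-time learners, in the worst case over constraint systems whose optimal candidates can be computed in polynomial time. A cost of $O(n)$ is achieved in both frameworks, in HG by a randomized learner which remembers its errors. The main result is a nearly matching lower bound, assuming that injective one-way functions exist. For every $\varepsilon>0$, there are such systems on which a corruption rate of $n^{-1+\varepsilon}$ prevents every polynomial-time learner from producing even one of polynomially many surface forms correctly, except with negligible probability. These systems are artificial and have exponentially large candidate sets. For tableaux with two candidates the optimal cost remains open, but a deterministic polynomial-time OT learner with cost $n^{1-\varepsilon}$ is shown to solve Blum's problem of learning decision lists over infinitely many attributes.

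*Keywords*: Optimality Theory, Harmonic Grammar, error-driven learning, noise robustness, one-way functions.

---

Conflicts among phonological constraints are settled by a ranking in *Optimality Theory* (OT; [23]) and by numerical weights in *Harmonic Grammar* (HG; [24]). Either kind of grammar has to be acquired from data which are occasionally corrupted. Magri [20] proves that a corrupted datum costs the OT *error-driven ranking algorithm* (EDRA) at most quadratically many errors in the number $n$ of constraints. The HG Perceptron has no comparable guarantee ([21]). He takes this contrast as evidence that ranking supports learning from noisy data in a way that weighting does not.

That evidence concerns two particular algorithms. A comparison of the two frameworks requires knowing what the *best* learner can do in each. Could another HG learner match the EDRA? Could another OT learner do much better than the EDRA? With unlimited computation, a corrupted datum costs only a constant number of errors. The questions are therefore about efficient learners.

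This article answers both in the worst case over constraint systems whose optimal candidates can be computed in polynomial time. In both frameworks, efficient learners can limit the cost to $O(n)$. In neither can they limit it to $n^{1-\varepsilon}$, provided injective one-way functions exist. The lower bound counts errors of production and uses artificial systems with very large candidate sets. It assumes nothing about the learner besides efficiency: the learner may store all its data, combine many grammars or dispense with grammars altogether.

Section 1 fixes the learning model and Section 2 reviews earlier work. Section 3 constructs the HG learner. Section 4 proves the lower bound, which is the main result. Section 5 examines the role of large candidate sets, and Section 6 returns to the comparison between OT and HG. The longer proofs are collected in the appendices.

## 1 Learners, data and noise cost

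A *system* specifies a set of underlying forms and, for each underlying form $x$, a finite non-empty set of candidates. Each candidate $y$ has a *profile* $C(x,y)\in\{0,\dots,V\}^n$, which lists its violations of the constraints $C_1,\dots,C_n$. Under a ranking, a candidate is *optimal* if its profile is lexicographically smallest. Under non-negative weights $w$, it is optimal if its *penalty* $\langle w,C(x,y)\rangle$ is smallest. A ranking is mimicked by giving the weight $(V+1)^{n-k}$ to its $k$-th constraint.

Computing optimal candidates can itself be intractable ([7]), in which case even a speaker who knows the grammar cannot use it. To isolate the difficulty of learning, I consider families of systems which are *tractable* in the sense of (1).

(1) a. A polynomial-time algorithm decides whether $y$ is a candidate for $x$ and, if so, computes its profile.

  b. A polynomial-time algorithm finds an optimal candidate, given any underlying form and any non-negative rational weights (hence also given any ranking).

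The training sequence $(x_1,y_1),(x_2,y_2),\dots$ is fixed independently of the learner's random choices, and each $y_t$ is a candidate for $x_t$. Round $t$ proceeds as in (2).

(2) The learner receives $x_t$, produces a form $z_t$, and then receives $y_t$. It makes an *error* unless $z_t$ is a candidate with the same profile as $y_t$.

An error yields the comparison between a winner $y_t$ and a loser $z_t$ which drives the algorithms of [20, 26]. A learner is *efficient* if it is a possibly randomized algorithm whose time at round $t$ is polynomial in $n$, $t$, $\log V$ and the lengths of the forms seen so far. It may use the algorithms in (1).

A datum $(x,y)$ is *pristine* for a target ranking if $y$ is optimal under it. It is pristine for target weights $w^*\in[0,W]^n$ if (3) holds for every candidate $z$ whose profile differs from that of $y$.

(3) $\langle w^*,\,C(x,z)-C(x,y)\rangle\ge 1$

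Any other datum is *corrupted*. As in [20], nothing is assumed about the corrupted data except their number $\delta$.

The margin in (3) costs no generality, and one can always take $W\le (nV)^n$. Indeed, suppose that the pristine winners win strictly under some non-negative weights. There are finitely many distinct inequalities (3), so together with $w^*\ge0$ they define a non-empty polyhedron. By Cramer's rule, the coordinates of a vertex are at most $n!\,V^n$.

A learner has *noise cost* $\rho$ if (4) holds for every target and every training sequence, where $q$ is some polynomial in $n$ and $\log V$.

(4) $\text{Expected number of errors}\ \le\ q+\rho\,\delta$

If a fraction $\eta$ of the data is corrupted, such a learner has a long-run error rate of at most $\rho\eta$.

## 2 Review of the theory of noise robustness

The EDRA keeps a ranking value $\theta_k$ for each constraint, initially zero, and produces a candidate which is optimal under a ranking that respects those values. After an error, it subtracts 1 from each loser-preferring constraint whose value is at least that of every winner-preferring constraint. The winner-preferring constraints, if any, share a total promotion equal to a *calibration* constant in $[0,1)$.

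Extending the analysis of Tesar and Smolensky [26], Magri [20] obtains the noise cost $n(n-1)/(1-\text{calibration})$. His argument charges a corrupted datum once for each constraint that it demotes. Charging it only once gives the following variant of his Lemma 3, proved in Appendix A.

**Lemma 1**
Let the target ranking be $C_1\gg\dots\gg C_n$. After $\delta$ corrupted data and any number of pristine data, $\theta_k\ge-(k-1)-\delta$ for every $k$. ■

Every error causes at least one demotion, and so lowers the sum of the ranking values by at least $1-\text{calibration}$. Summing the lemma over $k$ gives the benchmark for the rest of the article.

**Theorem 1**
For every target ranking, the EDRA with calibration smaller than 1 satisfies

(5) $\displaystyle\text{Number of errors}\le\frac{1}{1-\text{calibration}}\Big(\frac{n(n-1)}{2}+n\delta\Big)$. ■

Without promotion, the noise cost is thus $n$. An inefficient learner does much better. It can let all $n!$ rankings vote and, after each error, halve the voting weight of those which were wrong. This learner makes at most $2.41(\delta+\log_2 n!)$ errors ([17]).

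For weighted constraints, cutting-plane methods make $O(n^2\log(nV))$ errors on pristine data ([19]). Restarting whenever that bound is exceeded gives a noise cost of the same order. Factors of order $n$ are known for batch problems ([2, 15]). Alon, Moran and Moran [1] study rankings learned from pairwise counterexamples. They obtain a cost per lie which is linear in the number of items, or in the dimension when the items are ranked by a linear score, and they leave efficient implementation to future work.

Lower bounds in this literature either restrict the learner or fall short of any power of $n$. The linear lower bound of [1] requires the learner to commit to a ranking which the adversary then inspects. The hardness factor $2^{\log^{1-\varepsilon}n}$ of [2] concerns algorithms which must output weights. For unrestricted efficient learners of linear classifiers, Daniely [5] obtains the same subpolynomial factor, under a strong assumption about refuting random XOR formulas.

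## 3 Noise robustness and stochastic tolerance in HG

A cutting-plane learner keeps a convex set of plausible weights and discards those refuted by an error. One corrupted datum can then discard the target for good. Yet HG weights matter only up to a positive factor. The learner can therefore *shrink* its set in the refuted directions, without ever losing a direction.

The learner in (6) implements this idea. It keeps a convex, positively homogeneous function $p$ on non-negative weights, together with the convex body $K=\{w\ge0: p(w)\le1\}$.

(6) a. Start with $p(w)=w_1+\dots+w_n$.

  b. After $j$ errors, draw a fresh estimate $g\in K$ of the centroid of $K$. Until the next error, use the weights $\Lambda_j\,g$, where $\Lambda_j=40n(n+1)82^j$.

  c. Upon an error with winner $y$ and loser $z$, put $d=C(x,y)-C(x,z)$ and $h=\max_{w\in K}\langle d,w\rangle$. If $h>0$, let $\beta$ be the integer power of two with $20\le\beta h<40$, and replace $p(w)$ with $p(w)+\beta\max\{0,\langle d,w\rangle\}$.

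In the *stochastic* implementation, each weight is perturbed at each round by an arbitrary amount between $-\Delta$ and $\Delta$, and negative results are reset to zero. The factor $\Lambda_j$ serves only to outgrow those perturbations.

Combining centroids with soft convex penalties is an idea found in [1, 22]. The penalty of [1] has a fixed slope, inversely proportional to the target's relative margin, which in HG can be exponentially small. In (6c) the slope adapts to the current body. Because $p$ is homogeneous, no update can then multiply it by more than 41 at any point.

Let $\mu$ be the centroid of $K$, and let $\sigma_v$ be the standard deviation of $\langle v,w\rangle$ for $w$ uniform in $K$. Call the estimate $g$ *accurate* if $|\langle v,g-\mu\rangle|\le\sigma_v/20$ for every vector $v$. Random sampling yields an accurate estimate with probability at least $1/2$. The two following lemmas, proved in Appendix B, bound the volume of $K$ from above and from below.

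**Lemma 2**
Suppose that $j$ errors have been made, that $2^j\ge\Delta$, and that the current estimate is accurate. Then the next error multiplies the volume of $K$ by at most $11/12$. ■

**Lemma 3**
If at most $\delta$ data are corrupted for target weights in $[0,W]^n$, the volume of $K$ never falls below $\big(41^\delta n^2V(W+1)\big)^{-n}$. ■

The volume starts at $1/n!\le1$ and never grows. Hence the number of errors covered by Lemma 2 is at most

(7) $M=12n\ln\big(n^2V(W+1)\big)+45n\delta$.

Appendix B accounts for the remaining errors and for the running time, with the following result.

**Theorem 2**
On every tractable family, the randomized learner (6) is efficient. For target weights in $[0,W]^n$ and perturbations bounded by $\Delta\ge0$, its expected number of errors is at most

(8) $\displaystyle\underbrace{24n\ln\big(n^2V(W+1)\big)+3}_{(a)}\ +\ \underbrace{90\,n\,\delta}_{(b)}\ +\ \underbrace{\log_2(1+\Delta)}_{(c)}$. ■

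With $W=(nV)^n$, the term (8a) is $O(n^2\log(nV))$. The terms (8b) and (8c) measure the effects of corruption and of the stochastic implementation. Up to constants and one logarithm, (8) thus matches the OT bound (5). Unlike the EDRA, however, this learner stores its past errors, and its updates are not gradual.

## 4 A lower bound for every efficient learner

Can an efficient learner approach the constant noise cost of the inefficient one? This section shows that it cannot, if there is an *injective one-way function*. This is an injective polynomial-time function which no randomized polynomial-time algorithm inverts on a random input, except with negligible probability. A quantity is *negligible* if it vanishes faster than every inverse polynomial.

Following Kearns and Valiant [16], I make the target grammar act as a decryption key. The underlying form contains an encryption of its surface form. The difficulty is requirement (1b). The encrypted candidate must be easy to find under *every* weighting which makes it win, including weightings unrelated to the key.

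The solution is to attach a small set of constraints, its *fingerprint*, both to the key and to the encrypted candidate. Let $n=2^m$, and index the constraints by $U=\{0,1\}^m$. The following lemma, proved in Appendix C, says that a string can be recovered from any half of $U$ which contains its fingerprint.

**Lemma 4**
There is a constant $\gamma$ such that, whenever $\ell\ge2m$, each string $s\in\{0,1\}^\ell$ can be assigned a non-empty set $E(s)\subseteq U$ of at most $\ell^\gamma$ elements with the following properties. The set $E(s)$ is computable in polynomial time. Given any $Q\subseteq U$ with $|Q|=n/2$, all strings $s$ with $E(s)\subseteq Q$ can be listed in time polynomial in $n$ and $\ell$. ■

Codes of this kind are studied in [25]. Umans [27] uses them in hardness of approximation, to ensure that even a large superset of an encoded witness reveals the witness. Locking a secret with a set is also the idea of the fuzzy vault [13].

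Let $\lambda$ be a security parameter and $\ell=2\lambda^2$. An injective one-way function yields polynomial-time maps $F$, $\kappa$ and $G$ with the properties in (9), as recalled in Appendix D. *Indistinguishable* means that every randomized polynomial-time test has negligible advantage.

(9) a. $F$ is injective on $\{0,1\}^\ell$, and $\kappa$ maps $\{0,1\}^\ell$ to $\{0,1\}^\lambda$.

  b. For independent uniform $s\in\{0,1\}^\ell$ and $k\in\{0,1\}^\lambda$, the pairs $(F(s),\kappa(s))$ and $(F(s),k)$ are indistinguishable.

  c. For uniform $k$, oracle access to $G_k:\{0,1\}^\lambda\to\{0,1\}^\ell$ is indistinguishable from oracle access to a random function.

Fix $\varepsilon\in(0,1)$ and an integer $A\ge5\gamma/\varepsilon$. Let $\lambda$ be a power of two and $n=\lambda^A$. Since $\ell^{2\gamma}\le4^\gamma n^{4\varepsilon/5}$, every sufficiently large $\lambda$ satisfies

(10) $\ell\ge2m\quad\text{and}\quad\ell^{2\gamma}\le n^\varepsilon/2$.

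For each such $\lambda$, define a system as in (11). Here $\oplus$ is bitwise addition modulo 2, and $u\oplus S$ is the translate of the set $S$ by $u$.

(11) a. An underlying form is a tuple $x=(a,b,r,e,u)$, where $a$ and $b$ are strings, $r\in\{0,1\}^\lambda$, $e\in\{0,1\}^\ell$ and $u\in U$.

  b. A *key* of $x$ is a string $s\in\{0,1\}^\ell$ with $F(s)=a$ and $F\big(e\oplus G_{\kappa(s)}(r)\big)=b$.

  c. The *plain* candidates of $x$ are the sets $R\subseteq U$ with $|R|=n/2$, except that $R$ must intersect $E(s)$ if $x$ has a key $s$. The candidate $R$ violates each constraint in $R$ once, and no other constraint.

  d. A *hidden* candidate of $x$ is a string $y\in\{0,1\}^\ell$ with $F(y)=b$. It violates each constraint in $u\oplus E(y)$ exactly $n$ times, and no other constraint.

Since $F$ is injective, each underlying form has at most one key and at most one hidden candidate. Distinct candidates have distinct profiles.

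Any weighting splits the constraints into a light half and a heavy half. Ordinarily, the light half is itself an optimal candidate. This can fail in only two ways. The light half may be excluded by (11c), in which case the heavy half contains the fingerprint of the key. Or it may be beaten by the hidden candidate, whose translated fingerprint must then lie in the light half. Lemma 4 uncovers the hidden candidate in both cases. Appendix C spells this out.

**Lemma 5**
The family (11) is tractable. ■

For each $s\in\{0,1\}^\ell$, let $D_s$ be the distribution of the datum $(x,y)$ in (12), where $y$, $r$ and $u$ are independent and uniform.

(12) $x=\big(F(s),\ F(y),\ r,\ y\oplus G_{\kappa(s)}(r),\ u\big)$

Thus $s$ is the key of $x$, and the observed surface form $y$ is its hidden candidate. As the OT target, take any ranking which puts the constraints in $E(s)$ above all the others. As the HG target, give weight 1 to those constraints and weight 0 to the others.

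Every plain candidate violates a constraint in $E(s)$. Hence the datum is pristine for both targets whenever $u\oplus E(y)$ avoids $E(s)$. For fixed $y$, that fails for at most $|E(s)|\,|E(y)|$ values of $u$. By (10),

(13) $\displaystyle\Pr[\text{the datum is corrupted for either target}]\le\frac{\ell^{2\gamma}}{n}\le\frac12\,n^{-1+\varepsilon}$.

Without the rare data in which $u\oplus E(y)$ meets $E(s)$, the top constraints would stand out as those which are never violated. With them, every constraint is violated equally often. The next lemma, proved in Appendix D, says that no other usable evidence remains.

**Lemma 6**
Assume (9). Let $s$ be uniform, and train an efficient learner on $T(n)$ independent draws from $D_s$, for any polynomial $T$. Except with negligible probability, the learner errs at every round. ■

Suppose that an efficient learner satisfied (4) with $\rho=n^{1-\varepsilon}$. Take $T=4\lceil q\rceil$, which is polynomially bounded because $V=n$. Averaging (4) over the training sequences and using (13), the learner would make at most $q+T/2\le3T/4$ errors in expectation. This contradicts Lemma 6 and proves the main result.

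**Theorem 3**
Assume that injective one-way functions exist, and let $\varepsilon\in(0,1)$. There is a tractable family of systems, defined for infinitely many $n$, with $V=n$ and exponentially large candidate sets, together with data distributions $D_s$, such that:

a. for every $s$, a draw from $D_s$ is pristine with probability at least $1-\frac12n^{-1+\varepsilon}$, both for a target ranking and for target weights in $\{0,1\}^n$ which depend only on $s$;

b. for uniform $s$, every efficient learner errs on all of any polynomial number of independent draws from $D_s$, except with negligible probability.

In particular, no efficient learner has noise cost $n^{1-\varepsilon}$ on this family, for either OT or HG targets. ■

The failure is due entirely to the noise. Since the family is tractable, the EDRA runs efficiently on it, and makes at most $n(n-1)/2$ errors (without promotion) once the corrupted data are deleted.

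A stronger assumption narrows the remaining gap. Suppose that (9b) and (9c) hold against time $2^{\lambda^\alpha}$ with advantage at most $2^{-\lambda^\alpha}$, for some $\alpha\in(0,1)$. The same proof then works with $m=\lfloor\lambda^{\alpha/2}\rfloor$, and the corruption rate $\ell^{2\gamma}/n$ becomes $(\log n)^{O(1)}/n$.

## 5 Dependence of the lower bound on the candidate sets

The proof of Theorem 3 exploits the fact that the learner must *find* the surface form. Once the hidden candidate is displayed, it is easy to recognize. The theorem therefore says nothing about a learner which only chooses between two candidates whose profiles are given. In particular, it does not subsume the smaller lower bound of [5], which does concern such binary choices.

I have not determined the optimal noise cost in this *two-candidate* case. I can show that improving on the EDRA by a power of $n$ would have a notable consequence even for learning without noise.

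In Blum's *infinite attribute model* [4], an example is a set of at most $r$ attributes from an unbounded supply. A *decision list* of length $k$ is a sequence of $k$ rules followed by a default label. Each rule tests the presence or the absence of one attribute and assigns the label $+$ or $-$, and the first applicable rule decides. Blum asks whether such lists can be learned efficiently, with a number of errors polynomial in $k$ and $r$. To my knowledge the question is still open.

**Theorem 4**
Suppose that, for some $\varepsilon>0$, a deterministic efficient learner has noise cost $n^{1-\varepsilon}$ for OT targets on all two-candidate tableaux with $V=1$. Then, given $k$ and $r$, decision lists can be learned in the infinite attribute model in polynomial time per round, with a number of errors polynomial in $k$ and $r$. ■

The proof is in Appendix E. It gives constraints only to those attributes which keep recurring in errors. Examples with a relevant attribute that has no constraint yet are treated as corrupted.

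## 6 Conclusions

Consider learners which are required to succeed on every tractable family. If the corruption rate is $o(1/n)$, Theorems 1 and 2 give a vanishing long-run error rate in both OT and HG. If it is $n^{-1+\varepsilon}$, and injective one-way functions exist, Theorem 3 gives cases where every efficient learner fails completely for any polynomial number of rounds. Up to the factor $n^\varepsilon$, the threshold is thus $1/n$, and it is the same in the two frameworks.

For the EDRA, this is an optimality result. Under the same assumption, neither additional memory nor any other efficient design improves its worst-case noise cost by a power of $n$. A substantially better guarantee must rely on properties of the constraints, the candidates or the noise, beyond the tractability of computing optimal candidates.

For the comparison between OT and HG, the results locate the contrast reported in [20, 21]. The fragility of the Perceptron is not shared by all efficient HG learners. A learnability argument for ranking over weighting therefore needs a further premise, such as that children update their grammars gradually and keep no record of past errors.

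## References

[1] N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237–260, 1998.

[3] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, **51**, 540–556, 2004.

[4] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, **9**, 373–386, 1992.

[5] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *Proceedings of STOC*, 2016.

[6] M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, **38**, 1–17, 1991.

[7] J. Eisner. Easy and hard constraint ranking in OT: algorithms and complexity. In *Proceedings of SIGPHON*, 2000. arXiv:cs/0102019.

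[8] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM*, **33**, 792–807, 1986.

[9] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

[10] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, **10**, 1257–1261, 1960.

[11] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, **56**(4), 2009.

[12] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, **28**, 1364–1396, 1999.

[13] A. Juels and M. Sudan. A fuzzy vault scheme. *Designs, Codes and Cryptography*, **38**, 237–257, 2006.

[14] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry*, **13**, 541–559, 1995.

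[15] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, **22**, 807–837, 1993.

[16] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, **41**, 67–95, 1994.

[17] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, **108**, 212–261, 1994.

[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, **30**, 307–358, 2007.

[19] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.

[20] G. Magri. Noise robustness and stochastic tolerance of OT error-driven ranking algorithms. *Journal of Logic and Computation*, 2015. doi:10.1093/logcom/exv011.

[21] G. Magri. Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison. *Phonology*, **33**, 2016.

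[22] R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. In *Proceedings of COLT*, 2022.

[23] A. Prince and P. Smolensky. *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell, 2004.

[24] P. Smolensky and G. Legendre. *The Harmonic Mind*. MIT Press, 2006.

[25] A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Transactions on Information Theory*, **50**, 3015–3025, 2004.

[26] B. Tesar and P. Smolensky. Learnability in Optimality Theory. *Linguistic Inquiry*, **29**, 229–268, 1998.

[27] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.

## Appendix A. Error bound for the EDRA

**Proof of Lemma 1.** The bound holds initially. I show that each round preserves it, ignoring promotions because they only raise ranking values.

A corrupted datum lowers each value by at most 1, and it also lowers each bound by 1. Suppose instead that a pristine datum demotes $C_k$. The target prefers the winner, so some $C_i$ with $i<k$ is winner-preferring. By the demotion rule, before the update,

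(A.1) $\theta_k\ge\theta_i\ge-(i-1)-\delta\ge-(k-2)-\delta$.

After the update, therefore, $\theta_k\ge-(k-1)-\delta$. ■

## Appendix B. Error bound for the HG learner

I use three published facts. Let $w$ be uniform in a convex body in $\mathbb R^n$, let $v\ne0$, and let $X=\langle v,w\rangle$ have mean $\bar X$ and standard deviation $\sigma$.

(A.2) a. $\Pr[X\ge\bar X]\ge1/e$ ([10]).

  b. The density of $X$, which is log-concave, is at most $1/\sigma$ ([18, Lemma 5.5]).

  c. $|X-\bar X|\le(n+1)\sigma$ throughout the body ([14, Theorem 4.1]).

I also use the following algorithmic fact. Suppose that a convex body is given by a membership test, a contained ball and a containing ball. Then an accurate estimate of its centroid can be computed with probability at least $1/2$, in time polynomial in $n$ and in the bit lengths of the descriptions of the balls. It suffices to average $O(n)$ nearly uniform samples ([3, 6]). An estimate which falls outside the body can be replaced with the centre of the contained ball.

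Consider an update from $p$ to $p'$. By homogeneity, $\langle d,w\rangle\le h\,p(w)$ for all $w\ge0$. Since $\beta h<40$,

(A.3) $p\le p'\le41\,p$.

Consequently, after $j$ errors,

(A.4) $[0,\,41^{-j}/n]^n\subseteq K\subseteq\{w\ge0: w_1+\dots+w_n\le1\}$.

**Proof of Lemma 2.** Let $X=\langle d,w\rangle$ for $w$ uniform in $K$, with mean $\bar X$ and standard deviation $\sigma$. Note that $d\neq0$, because an error has occurred. By (A.4), the range of $X$ has length at least $\|d\|_1\,41^{-j}/n$. By (A.2c),

(A.5) $\displaystyle\sigma\ge\frac{\|d\|_1}{2n(n+1)41^j}$.

Write the weights actually used as $\Lambda_j g'$. Since $g\ge0$, resetting negative weights to zero does not enlarge the perturbation. Hence

$$\|g'-g\|_\infty\le\frac{\Delta}{\Lambda_j}\le\frac1{40n(n+1)41^j},$$

and (A.5) gives $|\langle d,g'-g\rangle|\le\sigma/20$. The loser was optimal under $g'$, so $\langle d,g'\rangle\ge0$. As $g$ is accurate, it follows that $\bar X\ge-\sigma/10$.

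Put $\tau=\bar X+\sigma/5$, so that $\tau\ge\sigma/10>0$. By (A.2a) and (A.2b),

(A.6) $\Pr[X\ge\tau]\ge1/e-1/5>1/6$.

In particular $h>0$, and the update takes place. By (A.2c),

$$h\le\bar X+(n+1)\sigma=\tau+(n+\tfrac45)\sigma\le(10n+9)\tau\le20n\tau.$$

Thus $X\ge\tau$ implies $\beta X\ge1/n$. Since $p\le1$ on $K$, it also implies $(p/p')^n\le(1+1/n)^{-n}\le1/2$.

In polar coordinates, the volume of $K$ is the integral of $p^{-n}/n$ over the non-negative part of the unit sphere. The same holds for the new body $K'$ with $p'$. As $p/p'$ depends only on direction,

(A.7) $\displaystyle\frac{\operatorname{vol}K'}{\operatorname{vol}K}=\mathbb E\Big[\big(p(w)/p'(w)\big)^n\Big]\le1-\frac16\cdot\frac12=\frac{11}{12}$. ■

**Proof of Lemma 3.** Consider the cube $B=w^*+[0,1/(nV)]^n$. Initially $p\le n(W+1)$ on $B$.

If $d$ comes from a pristine datum, then $\langle d,w^*\rangle\le-1$ by (3). Since $\|d\|_1\le nV$, it follows that $\langle d,w\rangle\le0$ throughout $B$. The update therefore leaves $p$ unchanged on $B$. A corrupted datum multiplies $p$ by at most 41, by (A.3).

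Hence $K$ always contains the cube $B$ scaled down by the factor $41^\delta n(W+1)$. That cube has the stated volume. ■

**Proof of Theorem 2.** The bound (7) follows from the two lemmas, because $\ln(12/11)\ge1/12$ and $12\ln41<45$.

Put $J=\lceil\log_2(1+\Delta)\rceil$, and let $N$ be the number of estimates drawn after at least $J$ errors. The total number of errors is at most $J+N$. Each of these $N$ estimates, except possibly the last, is followed by an error. So at most $M+1$ of them are accurate. On the other hand, each is accurate with probability at least $1/2$, given everything that precedes it. Hence $\mathbb E[N]/2\le M+1$. The expected number of errors is thus at most $J+2M+2$, which is at most (8).

It remains to check efficiency. The number $h$ is the value of a linear program with one auxiliary variable for each past update. If $h>0$, then $d$ has a positive entry, and $41^{-j}/n\le h\le V$ by (A.4). So $\beta$ has $O(j+\log(nV))$ bits. Membership in $K$ is tested by evaluating $p$, and (A.4) supplies the two balls needed for sampling. The learner's output is computed by (1b). ■

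## Appendix C. Fingerprints and tractability

I use the following special case of the extractor theorem of Guruswami, Umans and Vadhan [11]. For $\ell\ge2m$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^\ell\times I\to\{0,1\}^m$, where $I$ is the set of all strings of some length $O(\log\ell)$, with the following property. If $v$ is uniform in any set of at least $2^{2m}$ strings and $i$ is independently uniform in $I$, then $\mathrm{Ext}(v,i)$ is within total variation distance $1/4$ of uniform.

**Proof of Lemma 4.** Let $s^{(j)}$ consist of the first $j$ bits of $s$, padded with zeros to length $\ell$. Define

(A.8) $E(s)=\{\mathrm{Ext}(s^{(j)},i): 1\le j\le\ell,\ i\in I\}$.

This set is non-empty, is computable in polynomial time, and has at most $\ell\,|I|\le\ell^\gamma$ elements for a suitable constant $\gamma$.

Given $Q$, call $v\in\{0,1\}^\ell$ *trapped* if $\mathrm{Ext}(v,i)\in Q$ for every $i\in I$. This can be tested in polynomial time. Fewer than $2^{2m}=n^2$ strings are trapped. Otherwise the extractor, applied to a uniform trapped string, would give probability 1 to a set of uniform measure $1/2$.

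Now $E(s)\subseteq Q$ exactly when all of $s^{(1)},\dots,s^{(\ell)}$ are trapped. Start with the empty prefix. At each of $\ell$ stages, extend every surviving prefix by one bit in both ways, and keep the extensions whose padded versions are trapped. Distinct prefixes of equal length have distinct padded versions, so fewer than $n^2$ survive each stage. The final survivors are exactly the required strings. ■

**Proof of Lemma 5.** A proposed hidden candidate is checked by evaluating $F$. A set $R$ of size $n/2$ is checked by listing the strings $s$ with $E(s)\subseteq U\setminus R$. It is a candidate exactly when none of them is a key of $x$. Profiles are computed directly from (11). This proves (1a).

For (1b), let $x$ and $w\ge0$ be given. Let $L$ consist of $n/2$ constraints of smallest weight, with ties broken arbitrarily. List the strings $s$ with $E(s)\subseteq U\setminus L$, and test whether one of them is a key of $x$.

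*Case 1: a key $s$ is found.* Then $e\oplus G_{\kappa(s)}(r)$ is the unique hidden candidate. The plain candidates are the sets of size $n/2$ which contain some $i\in E(s)$. For each such $i$, the lightest of these sets consists of $i$ and the $n/2-1$ lightest other constraints. Comparing these $|E(s)|$ sets with the hidden candidate yields an optimal candidate.

*Case 2: no key is found.* Then either $x$ has no key or its key's fingerprint intersects $L$. So $L$ is a candidate, and no plain candidate has a smaller penalty. List the strings $y$ with $E(y)\subseteq u\oplus L$. If one of them satisfies $F(y)=b$, it is the unique hidden candidate, and the better of $y$ and $L$ is optimal.

Otherwise, a hidden candidate $y$, if there is one, violates some constraint $i\notin L$ exactly $n$ times. No weight in $L$ exceeds $w_i$, so

(A.9) $\displaystyle\langle w,C(x,y)\rangle\ge n\,w_i\ge\sum_{k\in L}w_k=\langle w,C(x,L)\rangle$.

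Hence $L$ is optimal. By Lemma 4, every step takes polynomial time. ■

## Appendix D. Unpredictability of the surface forms

The maps in (9) are standard. Let $f$ be an injective one-way function. Split $s$ into $\lambda$ pairs $(v_j,v'_j)$ of $\lambda$-bit strings. Let $F(s)$ list the pairs $(f(v_j),v'_j)$, and let the $j$-th bit of $\kappa(s)$ be the inner product of $v_j$ and $v'_j$ modulo 2.

Then $F$ is injective. By the Goldreich–Levin theorem [9], each such bit is indistinguishable from a random bit given $(f(v_j),v'_j)$. Replacing the bits one at a time gives (9b). Pseudorandom functions as in (9c) exist whenever one-way functions do ([8, 12]).

Finally, $F$ is one-way. An algorithm which inverts it with probability $\pi$ can recompute $\kappa(s)$, and so distinguishes the pairs in (9b) with advantage at least $\pi-2^{-\lambda}$.

**Proof of Lemma 6.** Since $n=\lambda^A$, the whole run takes time polynomial in $\lambda$. Distinct candidates have distinct profiles, so the learner avoids an error at round $t$ only if $z_t=y_t$. Say that it *succeeds* if this happens at some round $t\le T$. I modify the experiment in three steps, each of which changes the probability of success only negligibly.

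First, replace $\kappa(s)$ in (12) with an independent uniform string $k$. The experiment uses $s$ only through $F(s)$ and $\kappa(s)$. Given either pair in (9b), a test can therefore generate the data, run the learner and check for success. By (9b), the change is negligible.

Second, replace $G_k$ with a random function. The experiment now uses $k$ only through evaluations of $G_k$. By (9c), the change is negligible.

Third, replace the fourth component of each $x_t$ with an independent uniform string. When the strings $r_1,\dots,r_T$ are distinct, the values of the random function are independent and uniform, so the distribution is unchanged. They fail to be distinct with probability at most $T^2/2^\lambda$.

Let $\pi$ be the probability of success in this last experiment. Given $F(y)$ for a uniform unknown $y$, an inverter can proceed as follows. It chooses $s$ and a uniform $t\le T$, and simulates the first $t-1$ rounds on its own. It then presents $(F(s),F(y),r,e,u)$, with $r$, $e$ and $u$ uniform, and returns the learner's output. This reproduces the last experiment exactly up to the output $z_t$. The inverter thus recovers $y$ with probability at least $\pi/T$. Since $F$ is one-way and $T$ is polynomial, $\pi$ is negligible. ■

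## Appendix E. Two-candidate tableaux and infinitely many attributes

**Proof of Theorem 4.** Let the assumed learner make at most $n^c+n^{1-\varepsilon}\delta$ errors, where $c\ge1$ is an integer. Choose the smallest $N\ge1$ such that $n=4N+2$ satisfies $n^\varepsilon\ge24kr$. Put $M=2n^c+1$ and $\tau=\lceil Mr/N\rceil$. Since $Mr\ge N$ and $n\le6N$, it follows that $\tau\le12Mr/n$.

Provide $N$ initially empty *slots* for attributes. Each slot has four constraints, one for each combination of a test (presence or absence) with a label ($+$ or $-$). Two further constraints, one for each label, have a test which always holds.

Turn each example into a tableau with the candidates $+$ and $-$. A constraint assigns one violation to the candidate opposite to its label if its test holds of the attribute in its slot, and otherwise assigns none. An empty slot behaves like an absent attribute.

Predict as the assumed learner does on this tableau. If the prediction is right, restore the learner's previous state. If it is wrong, keep the round and increase a counter for each attribute in the example. An attribute whose counter reaches $\tau$ permanently receives the next empty slot. During the first $M$ errors, at most $Mr/\tau\le N$ slots are needed.

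Suppose that $M$ errors occur. Because the learner is deterministic, the kept rounds form a training sequence on which it errs $M$ times. Use the slots as they stand after those rounds to translate the target list into a ranking:

- A rule whose attribute has a slot becomes the corresponding constraint.
- A presence rule whose attribute has no slot is dropped.
- An absence rule whose attribute has no slot becomes the always-applicable constraint with its label, and so does the default.

Rank these constraints in the order of the list, omitting repetitions, and place all the others below them.

A kept round is pristine for this ranking unless its example contains an attribute of the target list which had no slot at that time. Each of the at most $k$ such attributes is responsible for at most $\tau$ of these rounds. Hence $\delta\le k\tau$, and

(A.10) $\displaystyle M\le n^c+n^{1-\varepsilon}\cdot\frac{12krM}{n}\le n^c+\frac M2$.

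This contradicts $M=2n^c+1$. The number of errors is therefore at most $2n^c$, which is polynomial in $k$ and $r$. The simulated learner never goes beyond round $M$, so each round takes polynomial time. ■
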